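\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pl}{\mathbf{P}}
\newcommand{\STML}{\mathtt{STML}}
\newcommand{\DTML}{\mathtt{DTML}}
\newcommand{\TML}{\mathtt{TML}}
\newcommand{\Ax}{\mathbf{T}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\otp}{otp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Transfinite Modal Logic: the Optimal ``Finite'' Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfinite modal logic describes Bayesian reasoning by comparing infinite amounts of evidence. Wang proved, assuming that the cardinals involved are regular, that every satisfiable formula with the one-step and two-step modalities has a model smaller than $\aleph_\omega$. In this paper, we show that $\aleph_1$ worlds always suffice and that countably many do not. More generally, we iterate Wang's definition to obtain a $k$-step modality for every $k$, and prove that every satisfiable countable theory using $n\geqslant1$ of these modalities has a model of size at most $\aleph_{n-1}$. No regularity assumption is needed. For each $n\geqslant2$ the bound is attained by a one-variable formula in the first $n$ modalities. The proof yields a strongly complete axiomatization. We also show that the least size of a model of a given formula (finite, $\aleph_0$, $\aleph_1$, and so on) is computable in polynomial space when step numbers are written in unary, and we characterize satisfiability by proportions in finite models.
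\end{abstract}

\section{Introduction}

A rational agent may neglect a possibility today and be forced to accept it tomorrow. To give a logical account of such reversals, Wang~\cite{Wang22} introduced transfinite modal logic. Its models are ordinary Kripke models. The formula $\Box\phi$ says that $\phi$ holds at almost all successors, and represents a prior belief. The formula $\boxbox\phi$, also written $\Box^2\phi$, says that $\phi$ holds after almost all walks of two steps, and represents a posterior belief. Here ``almost all'' is made precise by ordinal arithmetic, and different infinite cardinals serve as different strengths of evidence.

It is then natural to ask how many strengths of evidence the logic needs. Wang's ``finite'' model property~\cite[Theorem~14 and Corollary~15]{Wang22} gives a first answer. Under the standing assumption that all relevant infinite cardinals are regular, each satisfiable formula of the language $\DTML$ with $\Box$ and $\Box^2$ has a model of size $\aleph_m$ for some $m\in\omega$. The number $m$ supplied by that proof grows with the modal degree of the formula, and no lower bound is given. We know of no later improvement.

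Modalities that compare sets of successors have a larger literature. It includes majority logic~\cite{Pacuit04} and modal logic with counting~\cite{vanBenthem23,Fu25,Feng26}. In particular, Feng~\cite{Feng26} obtains decidability over several classes of frames with infinite successor sets, by replacing the cardinals of a finite weighted countermodel with the first few alephs. The modalities in these works count immediate successors. They do not involve the interaction between walks of different lengths, which governs the size of models in Wang's logic.

In this paper, we find the optimal bound. We also treat the modalities $\Box^3,\Box^4,\dots$, which were suggested but not defined in~\cite[Example~3]{Wang22}. We define them by iterating the ordinal sums used there for $\Box^2$. For a countable set of propositions, our results are as follows.
\begin{itemize}
\item Every satisfiable set of formulae using $n\geqslant1$ different modalities has a model of size at most $\aleph_{n-1}$, regardless of modal degree and even if the original model involves singular cardinals (Theorem~\ref{th.main}). The same theorem gives a strongly complete axiomatization.
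\item For each $n\geqslant2$, a satisfiable one-variable formula in $\Box^1,\dots,\Box^n$ has no model smaller than $\aleph_{n-1}$ (Theorem~\ref{th.low}). Hence the exact bound for $\DTML$ is $\aleph_1$.
\item With step numbers and $m$ written in unary, it is PSPACE-complete to decide whether a formula has a model of size at most $\aleph_m$, and likewise whether it has a finite model or any model at all (Theorem~\ref{th.pspace}).
\item A formula is satisfiable exactly when it holds in a finite model under a numerical reading of ``almost all'' that has a sufficient gap between negligible and non-negligible proportions (Theorem~\ref{th.fin}).
\end{itemize}

The paper is arranged as follows. Section~\ref{sec.not} fixes notation. Section~\ref{sec.ord} develops the ordinal arithmetic of sets of walks, and Section~\ref{sec.log} uses it to define the logic. Section~\ref{sec.fmp} proves the upper and lower bounds. Section~\ref{sec.least} computes the least size of a model, Section~\ref{sec.fin} turns to finite models, and Section~\ref{sec.con} concludes.

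\section{Notational Conventions}\label{sec.not}

We work in ZFC and use the following conventions.
\begin{itemize}
\item $\pl$ is a non-empty countable set of propositions.
\item A Kripke model is $\M=(S,R,V)$, where $S\neq\emptyset$, $R\subseteq S\times S$ and $V:\pl\to\mathcal{P}(S)$. Its size is $|S|$.
\item $\otp X$ is the order type of a well-ordered set $X$. Sums, products and powers of ordinals are those of ordinal arithmetic.
\item For an infinite cardinal $\mu$ and an ordinal $\alpha\geqslant1$, $\log_\mu\alpha$ is the unique $\gamma$ with $\mu^\gamma\leqslant\alpha<\mu^{\gamma+1}$. We put $\log_\mu0=-1$.
\item $I$ is a non-empty set of positive integers.
\end{itemize}

\section{Ordinal Arithmetic on Walks}\label{sec.ord}

\subsection{Negligible Sets}

\begin{definition}[Walk]
For a world $s$ and $k\in\omega$, let $W_k(s)$ be the set of sequences $(t_1,\dots,t_k)$ with $sRt_1R\cdots Rt_k$. Such a walk ends at $t_k$; the empty walk ends at $s$. For $k\geqslant1$, $X\subseteq W_k(s)$ and a successor $t$ of $s$, put $X_t=\{w\in W_{k-1}(t):tw\in X\}$.
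\end{definition}

\begin{definition}[Enumeration]
For $k\geqslant1$, let $L_k(s)=\{t:sRt,\ W_{k-1}(t)\neq\emptyset\}$. An enumeration of $\M$ assigns to each pair $(s,k)$ a well order of $L_k(s)$ whose type is the cardinal $|L_k(s)|$. It well orders each $W_k(s)$ by recursion: $tw$ precedes $t'w'$ iff $t$ precedes $t'$ in $L_k(s)$, or $t=t'$ and $w$ precedes $w'$ in $W_{k-1}(t)$. Thus
\begin{equation}\label{eq.sum}
\otp X=\sum_{t\in L_k(s)}\otp X_t\qquad(X\subseteq W_k(s)).
\end{equation}
\end{definition}

\begin{definition}[Negligible Set]
Fix an enumeration and let $X\subseteq W=W_k(s)$. If $W$ is finite, then $X$ is negligible iff $X=\emptyset$. If $\mu=|W|$ is infinite, then $X$ is negligible iff $\log_\mu\otp X<\log_\mu\otp W$.
\end{definition}

\begin{lemma}\label{lm.ideal}
Let $X,Y\subseteq W=W_k(s)$. For every infinite cardinal $\mu$,
\[
\log_\mu\otp(X\cup Y)=\max\{\log_\mu\otp X,\ \log_\mu\otp Y\}.
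\]
The negligible sets include $\emptyset$ and are closed under subsets and finite unions. The set $W$ is negligible only if it is empty. If $W$ is infinite, then every subset of smaller cardinality is negligible.
\end{lemma}
\begin{proof}
By Carruth's theorem~\cite{Carruth42}, the order type of a union of two subsets of a well order is at most the natural (Hessenberg) sum of their order types. Every $\mu^\gamma$ is a power of $\omega$, so the ordinals below it are closed under natural sum. Hence $\otp X,\otp Y<\mu^\gamma$ implies $\otp(X\cup Y)<\mu^\gamma$, and the equation follows. The remaining statements follow from the equation and the definition. For the last one, note that $|X|<|W|=\mu$ gives $\otp X<\mu\leqslant\otp W$.
\end{proof}

\subsection{Rank}

Throughout this subsection $\mu$ is an infinite regular cardinal. We describe the logarithm of a set of walks without reference to an enumeration.

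\begin{definition}[Large Set and Rank]
For $e\in\{0,1\}^k$, we define by recursion when $X\subseteq W_k(s)$ is $e$-large:
\begin{itemize}
\item if $k=0$, then $X$ is $e$-large iff $X\neq\emptyset$;
\item $X$ is $(0,e')$-large iff $X_t$ is $e'$-large for at least one successor $t$;
\item $X$ is $(1,e')$-large iff $X_t$ is $e'$-large for at least $\mu$ successors $t$.
\end{itemize}
Let $\|e\|$ be the number of ones in $e$. For $X\neq\emptyset$, the rank $\rk_\mu X$ is the greatest $\|e\|$ such that $X$ is $e$-large. We put $\rk_\mu\emptyset=-1$.
\end{definition}

\begin{lemma}\label{lm.rank}
Let $X,Y\subseteq W_k(s)$ and $e\in\{0,1\}^k$.
\begin{enumerate}
\item[(a)] $X\cup Y$ is $e$-large iff $X$ or $Y$ is. Hence $\rk_\mu(X\cup Y)=\max\{\rk_\mu X,\rk_\mu Y\}$.
\item[(b)] Let $k\geqslant1$, $X\neq\emptyset$ and $r=\max_t\rk_\mu X_t$. Then $\rk_\mu X=r+1$ if at least $\mu$ successors $t$ have $\rk_\mu X_t=r$, and $\rk_\mu X=r$ otherwise.
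\item[(c)] $\rk_\mu X\geqslant1$ iff $|X|\geqslant\mu$.
\item[(d)] A set $Z\subseteq W_{k+1}(s)$ is $(e,0)$-large iff the walks in $W_k(s)$ with an extension in $Z$ form an $e$-large set. It is $(e,1)$-large iff the walks with at least $\mu$ extensions in $Z$ form an $e$-large set.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction on $k$, since a union of two sets has size at least $\mu$ iff one of them does.

In (b), clearly $r\leqslant\rk_\mu X\leqslant r+1$. The value is $r+1$ iff, for some $e'$ with $\|e'\|=r$, at least $\mu$ of the sets $X_t$ are $e'$-large. There are finitely many $e'$, so this holds iff at least $\mu$ of the sets $X_t$ have rank $r$.

Part (c) follows from (b) by induction on $k$. Indeed, by regularity, $|X|\geqslant\mu$ iff some $X_t$ has size at least $\mu$ or at least $\mu$ of the sets $X_t$ are non-empty.

Part (d) is the definition when $k=0$. The inductive step follows by applying the hypothesis to each $Z_t$.
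\end{proof}

The next theorem extends Wang's analysis of sums equal to $\mu^2$~\cite[Theorem~8]{Wang22} to walks of any length.

\begin{theorem}\label{th.rank}
If $|W_k(s)|\leqslant\mu$ and $X\subseteq W_k(s)$, then $\log_\mu\otp X=\rk_\mu X$ under every enumeration.
\end{theorem}
\begin{proof}
First, for $r\in\omega$, a sum of fewer than $\mu$ ordinals below $\mu^r$ is below $\mu^r$. This is trivial for $r=0$. For $r\geqslant1$, bound the summands by ordinals $\mu^{r-1}\cdot\xi_i$ with $\xi_i<\mu$. The sum is then at most $\mu^{r-1}\cdot\sum_i\xi_i$, and $\sum_i\xi_i<\mu$ by regularity. Taking suprema, a sum of length at most $\mu$ of ordinals below $\mu^r$ is at most $\mu^r$.

We now use induction on $k$. The cases $k=0$ and $X=\emptyset$ are clear. Otherwise let $r=\max_t\rk_\mu X_t$. The sum~\eqref{eq.sum} has length at most $\mu$. By the induction hypothesis, all its summands are below $\mu^{r+1}$, and a summand is at least $\mu^r$ exactly when $\rk_\mu X_t=r$.

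If there are $\mu$ such summands, then the sum is at least $\mu^r\cdot\mu$, and hence equals $\mu^{r+1}$. If there are fewer, then by regularity they lie in an initial segment of length below $\mu$. This segment has sum below $\mu^{r+1}$, and the rest has sum at most $\mu^r$. So $\mu^r\leqslant\otp X<\mu^{r+1}$. Both cases agree with Lemma~\ref{lm.rank}(b).
\end{proof}

\section{Multiplex Transfinite Modal Logic}\label{sec.log}

\begin{definition}[Language $\TML_I$]
The formulae of $\TML_I$ are given by
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\Box^k\phi\qquad(p\in\pl,\ k\in I).
\]
Each $\Box^k$ is a primitive modality, not an iteration. We write $\Diamond^k$ for $\neg\Box^k\neg$, omit the superscript $1$, and use the usual Boolean abbreviations. The degree is defined by $\deg p=0$, $\deg\neg\phi=\deg\phi$, $\deg(\phi\land\psi)=\max\{\deg\phi,\deg\psi\}$ and $\deg\Box^k\phi=\deg\phi+k$.
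\end{definition}

\begin{definition}[Semantics of $\TML_I$]\label{def.sem}
Let $\M$ be a Kripke model with an enumeration. Propositions and Boolean connectives are interpreted as usual. Let $\ext{\phi}_k(s)$ be the set of walks in $W_k(s)$ that end at a world satisfying $\phi$. Then
\[
\M,s\vDash\Box^k\phi\iff\ext{\neg\phi}_k(s)\text{ is negligible}.
\]
A set of formulae is satisfiable if it holds at some world of some Kripke model under some enumeration.
\end{definition}

\begin{definition}[Regular Model]
A Kripke model is regular if every infinite set $W_k(s)$ has regular cardinality. In particular, every model smaller than $\aleph_\omega$ is regular.
\end{definition}

\begin{proposition}\label{pro.agree}
Truth in a regular model does not depend on the enumeration. On regular models, $\TML_{\{1\}}$ and $\TML_{\{1,2\}}$ have the semantics of the languages $\STML$ and $\DTML$ of~\cite{Wang22}.
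\end{proposition}
\begin{proof}
The first statement follows from Theorem~\ref{th.rank} by induction on formulae. For the second, if $W_k(s)$ is finite, then both definitions require that all walks of length $k$ end in $\phi$. Suppose that $\mu=|W_k(s)|$ is infinite. By Lemma~\ref{lm.ideal}, our clause says that
\[
\log_\mu\otp\ext{\phi}_k(s)>\log_\mu\otp\ext{\neg\phi}_k(s).
\]
For $k=1$ we have $\otp W_1(s)=\mu$, so this means that there are more $\phi$-successors than $\neg\phi$-successors, which is Wang's clause for $\Box$. For $k=2$, the well orders of $L_2(s)$ and $L_1(t)$ are Wang's bijections $f_s$ and $g_t$. By~\eqref{eq.sum}, the two order types are the sums $\sum h^+$ and $\sum h^-$ in Wang's clause for $\boxbox$. That clause compares their logarithms, by~\cite[Theorem~5]{Wang22}, with the sum $0$ counted below all others.
\end{proof}

Singular cardinals are excluded by assumption in~\cite{Wang22}. We allow them, and the following example shows why the enumeration must then be specified.

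\begin{example}
Let $s$ have one successor with $\aleph_\omega$ successors, all satisfying $\neg p$. For each $n\in\omega$, let $s$ also have $\aleph_\omega$ successors with $\aleph_n$ successors each, all satisfying $p$. Then $\otp\ext{\neg p}_2(s)=\aleph_\omega$. If the successors of the second sort are listed in consecutive blocks with out-degrees $\aleph_0,\aleph_1,\dots$, then $\otp\ext{p}_2(s)=\aleph_\omega^2$, and $\Box^2p$ holds at $s$. They can also be listed so that, for every $n$, those in positions below $\aleph_{n+1}$ have out-degree at most $\aleph_n$. Then $\otp\ext{p}_2(s)=\aleph_\omega$, and $\Box^2p$ fails.
\end{example}

\begin{definition}[System $\Ax_I$]
$\Ax_I$ is the least normal multimodal logic in the language $\TML_I$ that contains
\begin{equation}\label{eq.W}
\Diamond^{j_1}\cdots\Diamond^{j_l}\top\to\Diamond^k\top\tag{W}
\end{equation}
for all $k,j_1,\dots,j_l\in I$ with $j_1+\dots+j_{l-1}<k\leqslant j_1+\dots+j_l$.
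\end{definition}

\begin{remark}\label{rem.ax}
For finite $I$ there are finitely many axioms~\eqref{eq.W}. The system $\Ax_{\{1\}}$ is the basic modal logic $\mathbf{K}$. For $I=\{1,2\}$, the axioms that are not tautologies are $\Diamond^2\top\to\Diamond\top$, $\Diamond\Diamond\top\to\Diamond^2\top$ and $\Diamond\Diamond^2\top\to\Diamond^2\top$. The third follows from the first two.
\end{remark}

\begin{proposition}\label{pro.sound}
Every theorem of $\Ax_I$ holds at every world of every Kripke model, under every enumeration.
\end{proposition}
\begin{proof}
Necessitation preserves validity because $\emptyset$ is negligible. The distribution axiom is valid by Lemma~\ref{lm.ideal}, because $\ext{\neg\psi}_k(s)\subseteq\ext{\neg\phi}_k(s)\cup\ext{\neg(\phi\to\psi)}_k(s)$.

If $\Diamond^j\phi$ holds at a world, then some walk of length $j$ from that world ends in $\phi$. So the antecedent of~\eqref{eq.W} at $s$ yields a walk of length at least $k$. Then $W_k(s)$ is non-empty, hence not negligible, and $\Diamond^k\top$ holds at $s$.
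\end{proof}

\section{``Finite'' Model Property}\label{sec.fmp}

\subsection{Upper Bound}

Instead of shrinking a given model level by level, we first satisfy its theory in a structure with a separate relation for each modality. We then encode all these relations in a single one.

\begin{definition}[Skeleton]
A skeleton is a structure $\A=(A,(Q_k)_{k\in I},U)$, with binary relations $Q_k$ and a valuation $U$, in which all axioms~\eqref{eq.W} hold at all points. Truth in $\A$ is written $\Vdash$ and is the ordinary relational truth: $a\Vdash\Box^k\phi$ iff $b\Vdash\phi$ for all $b\in Q_k(a)=\{b:aQ_kb\}$.
\end{definition}

\begin{lemma}\label{lm.skel}
Every $\Ax_I$-consistent set holds at a point of a countable skeleton. If $I$ is finite, then every $\Ax_I$-consistent formula holds at a point of a finite skeleton.
\end{lemma}
\begin{proof}
We use two standard facts~\cite{Blackburn01}. Every set consistent in a normal logic holds at a point of its canonical model, where all theorems hold everywhere. A filtration through a finite subformula-closed set is finite and preserves the truth of the formulae in that set.

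Take a point of the canonical model satisfying the given set. For each point $a$ and each $\Box^k\psi$ false at $a$, choose a $Q_k$-successor where $\psi$ is false. Close the initial point under these choices. The language is countable, so the resulting submodel is countable, and by induction it preserves the truth of all formulae. It is therefore a skeleton. For the second statement, filtrate through the subformulae of the given formula and of the finitely many axioms~\eqref{eq.W}.
\end{proof}

Replacing a point by many copies is a familiar device in modal logics with counting; see for example~\cite{Feng26}. We combine it with a path of auxiliary worlds, which postpones the choice of a $Q_k$-successor until step $k$.

\begin{definition}[Expansion]\label{def.exp}
Let $\A$ be a skeleton, and let $c$ assign a non-zero cardinal to each $k\in I$. The Kripke model $\M(\A,c)$ has the following worlds for each $a\in A$:
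\begin{itemize}
\item the \emph{copies} $(a,\xi)$ for $\xi<\sup_{k\in I}c(k)$, which form stage $0$ of $a$;
\item for each $i\geqslant1$ such that $Q_k(a)\neq\emptyset$ for some $k\in I$ with $k>i$, one \emph{relay} $x_{a,i}$, which forms stage $i$ of $a$.
\end{itemize}
The successors of a world at stage $i$ of $a$ are:
\begin{itemize}
\item the relay $x_{a,i+1}$, if it exists;
\item if $i+1\in I$, all copies $(b,\xi)$ with $b\in Q_{i+1}(a)$ and $\xi<c(i+1)$.
\end{itemize}
A copy of $a$ satisfies the same propositions as $a$, and a relay satisfies none. A walk $(t_1,\dots,t_k)$ from a copy is \emph{direct} if $t_k$ is a copy and $t_1,\dots,t_{k-1}$ are relays.
\end{definition}

\begin{lemma}\label{lm.walk}
Let $s$ be a copy of $a$ in $\M(\A,c)$.
\begin{enumerate}
\item[(a)] Every direct walk has its length in $I$. For $k\in I$, the direct walks of length $k$ from $s$ agree in their first $k-1$ steps, and taking endpoints maps them bijectively onto $Q_k(a)\times c(k)$.
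\item[(b)] With at most one exception, each walk in $W_m(s)$ consists of a direct walk of some length $j\in I$ with $j\leqslant m$, followed by a walk of length $m-j$ from a copy.
\item[(c)] For $k\in I$, $W_k(s)=\emptyset$ iff $Q_k(a)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Until it reaches a copy, a walk from $s$ must follow $x_{a,1},x_{a,2},\dots$. If $Q_k(a)\neq\emptyset$, then the first $k-1$ of these relays exist. This gives (a), (b) and the implication from left to right in (c).

Conversely, take a walk in $W_k(s)$. By the condition for a relay to exist, every relay leads on to a copy. So we can extend the walk, if necessary, until it ends at a copy. Cutting it at the copies gives a chain $aQ_{j_1}a_1\cdots Q_{j_l}a_l$ with $j_1+\dots+j_l\geqslant k$. Apply~\eqref{eq.W} to the shortest initial part of this chain whose indices sum to at least $k$. We obtain $Q_k(a)\neq\emptyset$.
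\end{proof}

\begin{proposition}\label{pro.truth}
Let $\A$ be a countable skeleton, write $I=\{k_0<k_1<\cdots\}$, and put $c(k_i)=\aleph_i$. Then $\M=\M(\A,c)$ is regular, and for every $\phi\in\TML_I$ and every copy $s$ of a point $a$,
\[
\M,s\vDash\phi\iff a\Vdash\phi.
\]
\end{proposition}
\begin{proof}
Let $\lambda_m=\max(\{1\}\cup\{c(j):j\in I,\ j\leqslant m\})$. We show by induction on $m$ that $|W_m(s)|\leqslant\lambda_m$ for all copies $s$. If $m<k_0$, there is at most one walk by Lemma~\ref{lm.walk}(b). Otherwise $\lambda_m$ is infinite. For each $j\in I$ with $j\leqslant m$, there are at most $c(j)$ direct walks of length $j$, since $A$ is countable. Each of them has at most $\lambda_{m-j}$ continuations. So Lemma~\ref{lm.walk}(b) gives the bound.

Walks of length $m$ from $x_{a,i}$ are tails of walks of length $i+m$ from a copy of $a$. Thus every set of walks of a fixed length from any world is smaller than $\aleph_\omega$, and $\M$ is regular.

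Now let $k\in I$. For a non-direct walk in $W_k(s)$ that decomposes as in Lemma~\ref{lm.walk}(b), both $j$ and $k-j$ are at most $k-1$. Hence the same count gives
\begin{equation}\label{eq.few}
|\{w\in W_k(s):w\text{ is not direct}\}|\leqslant\lambda_{k-1}<c(k).
\end{equation}

We prove the equivalence by induction on $\phi$. Only the case $\phi=\Box^k\psi$ needs an argument. If $Q_k(a)=\emptyset$, both sides hold by Lemma~\ref{lm.walk}(c). Otherwise put $\mu=c(k)$, so that $|W_k(s)|=\mu$. The $\mu$ direct walks differ only in their last step, so they form a set of rank $1$. By~\eqref{eq.few} and Lemma~\ref{lm.rank}(c), the other walks form a set of rank at most $0$. Hence $\rk_\mu W_k(s)=1$. By Theorem~\ref{th.rank}, a subset of $W_k(s)$ is therefore negligible iff it is smaller than $\mu$.

If all points of $Q_k(a)$ satisfy $\psi$, then by the induction hypothesis $\ext{\neg\psi}_k(s)$ contains no direct walk, and it is negligible by~\eqref{eq.few}. If some $b\in Q_k(a)$ refutes $\psi$, then this set contains the $\mu$ direct walks to copies of $b$, and it is not negligible.
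\end{proof}

\begin{theorem}\label{th.main}
For every set $\Gamma\subseteq\TML_I$, the following are equivalent:
\begin{enumerate}
\item $\Gamma$ is satisfiable;
\item $\Gamma$ is $\Ax_I$-consistent;
\item $\Gamma$ is satisfiable in a regular model whose size is at most $\aleph_{|I|-1}$ if $I$ is finite, and at most $\aleph_\omega$ if $I$ is infinite.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{pro.sound} gives $(1)\Rightarrow(2)$, and $(3)\Rightarrow(1)$ is trivial. For $(2)\Rightarrow(3)$, apply Lemma~\ref{lm.skel} and Proposition~\ref{pro.truth}. The expansion has countably many relays, and $\sup_kc(k)$ copies of each of countably many points. So its size is $\sup_kc(k)$, which is the stated bound.
\end{proof}

\subsection{Lower Bound}

\begin{definition}[Reversal Formulae]
For $k\geqslant1$ and $n\geqslant2$, let
\[
\sigma_k=\Box^k(\Box\neg p\land\Diamond\top)\land\Box^{k+1}p\land\Diamond^{k+1}\top,
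\qquad
\theta_n=\sigma_1\land\dots\land\sigma_{n-1}.
\]
\end{definition}

Intuitively, $\sigma_k$ says that after $k$ steps we expect $\neg p$ to come next, and yet after $k+1$ steps we believe $p$. Such a reversal always requires a larger cardinal.

\begin{lemma}\label{lm.jump}
If $\M$ is regular and $\M,s\vDash\sigma_k$, then $\aleph_0\leqslant|W_k(s)|<|W_{k+1}(s)|$.
\end{lemma}
\begin{proof}
Write $W=W_k(s)$ and $W'=W_{k+1}(s)$, and put
\[
G=\ext{\Box\neg p\land\Diamond\top}_k(s),\qquad X=\ext{\neg p}_{k+1}(s).
\]
By $\sigma_k$, the sets $W\setminus G$ and $X$ are negligible and $W'\neq\emptyset$. Hence $W\neq\emptyset$, and $|G|=|W|$ by Lemma~\ref{lm.ideal}. Every walk in $G$ has an extension in $X$. So $X$ is a non-empty negligible set, which forces $\mu=|W'|$ to be infinite. Moreover $\mu\geqslant|X|\geqslant|G|=|W|$.

Suppose for a contradiction that $W$ is finite or $|W|=\mu$. Let $r=\rk_\mu W$. In both cases
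\begin{equation}\label{eq.bad}
\rk_\mu(W\setminus G)<r.
\end{equation}
In the first case this is because $W\setminus G=\emptyset$, and in the second it follows from Theorem~\ref{th.rank}. Thus $\rk_\mu G=r$, and Lemma~\ref{lm.rank}(d) gives $\rk_\mu X\geqslant r$. As $X$ is negligible, $\rk_\mu W'\geqslant r+1$.

Choose $e\in\{0,1\}^k$ and $i\in\{0,1\}$ such that $W'$ is $(e,i)$-large and $\|e\|+i=\rk_\mu W'$. By Lemma~\ref{lm.rank}(d), $W$ is $e$-large, so $\|e\|\leqslant r$. Therefore $\|e\|=r$, $i=1$ and $\rk_\mu W'=r+1$. By Lemma~\ref{lm.rank}(d) again, the set $B$ of walks in $W$ whose endpoints have at least $\mu$ successors is $e$-large. By~\eqref{eq.bad}, $B\setminus G$ is not $e$-large, so $B\cap G$ is.

The endpoint of a walk in $B\cap G$ has exactly $\mu$ successors, since $|W'|=\mu$. It satisfies $\Box\neg p$, so $\mu$ of these successors satisfy $\neg p$. Hence $X$ is $(e,1)$-large, and $\rk_\mu X=r+1=\rk_\mu W'$. This contradicts the negligibility of $X$.
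\end{proof}

\begin{theorem}\label{th.low}
For each $n\geqslant2$, the least size of a model of $\theta_n\in\TML_{\{1,\dots,n\}}$ is $\aleph_{n-1}$. The least size of a model of $\{\sigma_k:k\geqslant1\}$ is $\aleph_\omega$.
\end{theorem}
\begin{proof}
Take two points $a,b$, let every $Q_k$ be $\{(a,b),(b,a)\}$, and let $p$ hold only at $b$. All relations are serial, so this is a skeleton, and $a\Vdash\sigma_k$ for every $k$. Proposition~\ref{pro.truth}, with $I=\{1,\dots,n\}$ or with $I$ the set of all positive integers, gives models of the stated sizes.

A model smaller than $\aleph_\omega$ is regular. If $\theta_n$ holds at a world $s$ of such a model, then Lemma~\ref{lm.jump} gives
\[
\aleph_0\leqslant|W_1(s)|<|W_2(s)|<\dots<|W_n(s)|.
\]
So $|W_n(s)|\geqslant\aleph_{n-1}$. Walks are finite sequences of worlds, so $|S|\geqslant\aleph_{n-1}$. Both lower bounds follow.
\end{proof}

\begin{corollary}\label{cor.dtml}
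Every satisfiable set of $\DTML$ formulae over the countable set $\pl$ has a model of size at most $\aleph_1$. The formula
\[
\Box(\Box\neg p\land\Diamond\top)\land\boxbox p\land\neg\boxbox\bot
\]
is satisfiable but has no countable model. The least normal bimodal logic containing $\Box\bot\to\boxbox\bot$ and $\boxbox\bot\to\Box\Box\bot$ is sound and strongly complete for $\DTML$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th.main} and~\ref{th.low} with Proposition~\ref{pro.agree} and Remark~\ref{rem.ax}.
\end{proof}

\begin{remark}
In the Sherlock Holmes example of~\cite[Section~7]{Wang22}, a prior belief supported by $\aleph_i$ worlds is overturned by $\aleph_j$ new pieces of evidence, where $j>i$. The root of that model satisfies the formula in Corollary~\ref{cor.dtml}. By Lemma~\ref{lm.jump}, every regular model of this formula must make such a jump in cardinality.
\end{remark}

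\section{The Least Size of a Model}\label{sec.least}

Theorems~\ref{th.main} and~\ref{th.low} settle the worst case. We now determine the size needed by an individual formula. Fix an integer $m\geqslant-1$. Call a model \emph{$m$-small} if its size is at most $\aleph_m$, where for $m=-1$ this means that it is finite. Such a model is regular. Put
\[
C=\{1\}\cup\{\aleph_i:0\leqslant i\leqslant m\},\qquad
\Omega_j=\{0,1\}\cup\{\aleph_i^r:0\leqslant i\leqslant m,\ 1\leqslant r\leqslant j\}.
\]

\begin{definition}[Weight]
In an $m$-small model, the weight $\wt X\in\Omega_j$ of a set $X\subseteq W_j(s)$ is $0$ if $X$ is empty, $1$ if $X$ is finite and non-empty, and $\mu^{\rk_\mu X}$ if $\mu=|X|$ is infinite. For $\kappa\in C$ and a weight $v$, let $\kappa*v=v\cdot\kappa$ if $|v|\leqslant\kappa$, and $\kappa*v=v$ otherwise. The maximum of an empty family of weights is $0$.
\end{definition}

\begin{lemma}\label{lm.wt}
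The following hold in an $m$-small model.
\begin{enumerate}
\item[(a)] $\wt(X\cup Y)=\max\{\wt X,\wt Y\}$ for $X,Y\subseteq W_j(s)$.
\item[(b)] $\Box^k\psi$ holds at $s$ iff $\wt\ext{\neg\psi}_k(s)$ is $0$ or is less than $\wt\ext{\psi}_k(s)$.
\item[(c)] Let $j\geqslant1$ and $X\subseteq W_j(s)$. Suppose that the successors of $s$ are partitioned into non-empty sets $T_1,\dots,T_q$, with $\wt X_t=v_i$ for all $t\in T_i$. Let $\kappa_i=|T_i|$ if $T_i$ is infinite, and $\kappa_i=1$ otherwise. Then $\wt X=\max_i\kappa_i*v_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is clear for finite sets. If $\mu=|X\cup Y|$ is infinite, then a set smaller than $\mu$ has weight below $\mu$ and rank at most $0$, while a set of size $\mu$ has rank at least $1$. So (a) follows from Lemma~\ref{lm.rank}(a).

The same observation and Theorem~\ref{th.rank} show that $X\subseteq W_k(s)$ is negligible iff $X=\emptyset$ or $\wt X<\wt W_k(s)$. Together with (a), this gives (b).

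For (c), by (a) it suffices to show that the set $Y$ of walks in $X$ with first step in $T_i$ has weight $\kappa_i*v_i$. This is clear if $v_i=0$ or $v_i=\kappa_i=1$. Otherwise $\mu=|Y|=\max\{\kappa_i,|v_i|\}$ is infinite, and we apply Lemma~\ref{lm.rank}(b). If $|v_i|<\kappa_i$, then $\rk_\mu Y=1$ and $\wt Y=\kappa_i=v_i\cdot\kappa_i$. In the remaining case $v_i=\mu^r$ for some $r\geqslant1$. Then $\wt Y=\mu^{r+1}$ if $\kappa_i=\mu$, and $\wt Y=\mu^r$ if $\kappa_i<\mu$.
\end{proof}

\begin{definition}[Profile]
Fix a formula $\phi$, and let $\Sigma$ consist of its subformulae and their negations. For $d\in\omega$, let $D_d=\{(\chi,j)\in\Sigma\times\omega:\deg\chi+j\leqslant d\}$. A $d$-profile is a function $f$ on $D_d$ with $f(\chi,j)\in\Omega_j$. It is \emph{coherent} if the following hold whenever their left-hand sides are defined:
\begin{align*}
f(\neg\chi,0)=1&\iff f(\chi,0)=0,\\
f(\chi\land\psi,0)=1&\iff f(\chi,0)=f(\psi,0)=1,\\
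f(\Box^k\psi,0)=1&\iff f(\neg\psi,k)=0\text{ or }f(\neg\psi,k)<f(\psi,k).
\end{align*}
The $d$-profile of a world $s$ is $(\chi,j)\mapsto\wt\ext{\chi}_j(s)$. A profile is \emph{realizable} if it is the profile of a world in an $m$-small model.
\end{definition}

\begin{lemma}\label{lm.prof}
A $0$-profile is realizable iff it is coherent. For $d\geqslant1$, a $d$-profile $f$ is realizable iff it is coherent and, for some $0\leqslant q\leqslant|D_d|$, there are $\kappa_1,\dots,\kappa_q\in C$ and realizable $(d-1)$-profiles $g_1,\dots,g_q$ such that
\begin{equation}\label{eq.prof}
f(\chi,j)=\max_i\kappa_i*g_i(\chi,j-1)\qquad\text{for all }(\chi,j)\in D_d\text{ with }j\geqslant1.
\end{equation}
\end{lemma}
\begin{proof}
A realizable profile is coherent by Lemma~\ref{lm.wt}(b), and a coherent $0$-profile is realized by a single world. Let $d\geqslant1$.

Suppose that $s$ realizes $f$. Partition its successors according to their $(d-1)$-profiles, of which there are finitely many. Lemma~\ref{lm.wt}(c) gives~\eqref{eq.prof}, with $i$ ranging over all classes. If $s$ has no successors, take $q=0$. Otherwise keep, for each pair $(\chi,j)$, one class attaining the maximum. At most $|D_d|$ classes remain.

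Conversely, take $\kappa_i$ disjoint copies of an $m$-small pointed model realizing $g_i$, for each $i$. Add a new world $s$ whose successors are their distinguished points, and make a proposition $p\in\Sigma$ true at $s$ iff $f(p,0)=1$. The model is $m$-small, and the old worlds keep their profiles. By Lemma~\ref{lm.wt}(c) and~\eqref{eq.prof}, the profile of $s$ agrees with $f$ at all pairs with $j\geqslant1$. Both profiles are coherent, so induction on $\chi$ shows that they also agree at all pairs $(\chi,0)$.
\end{proof}

\begin{theorem}\label{th.pspace}
Let the superscripts of modalities and the number $m$ be written in unary. Deciding whether a formula has an $m$-small model is PSPACE-complete, both when $m$ is part of the input and for each fixed $m\geqslant-1$. Satisfiability is PSPACE-complete as well. For a satisfiable formula, the least $m\geqslant-1$ for which it has an $m$-small model is computable in polynomial space.
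\end{theorem}
\begin{proof}
We use a depth-first search in the manner of Ladner~\cite{Ladner77}. Given $\phi$, let $d=\deg\phi$, which is at most the length of $\phi$. Guess a $d$-profile $f$ with $f(\phi,0)=1$, and test its realizability by Lemma~\ref{lm.prof}. That is, check coherence and, if $d\geqslant1$, guess the $\kappa_i$ and $g_i$, check~\eqref{eq.prof}, and test the $g_i$ recursively one after another.

A weight $\aleph_i^r$ is stored as the pair $(i,r)$. These pairs are compared lexicographically, and $*$ is computed directly from its definition. Each level of the recursion uses polynomial space, and there are at most $d+1$ levels. Nondeterministic polynomial space equals PSPACE by Savitch's theorem~\cite{Savitch70}, so the first problem is in PSPACE. By Theorem~\ref{th.main}, a satisfiable formula has an $m$-small model for some $m$ not exceeding its length. Trying these values in turn decides satisfiability and finds the least $m$.

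For hardness, consider formulae whose only modality is $\Box$. If such a formula is satisfiable in our sense, then it is $\mathbf{K}$-consistent by Proposition~\ref{pro.sound}. If it is $\mathbf{K}$-consistent, then it has a finite relational model, and on finite models our $\Box$ is the ordinary one. So on these formulae each of our decision problems coincides with $\mathbf{K}$-satisfiability, which is PSPACE-hard~\cite{Ladner77}.
\end{proof}

\section{Finite Interpretation}\label{sec.fin}

The name ``finite'' model property comes from the informal suggestion in~\cite[Remark~2]{Wang22} to read $\aleph_0,\aleph_1,\dots$ as rapidly growing natural numbers. In an arbitrary model this reading can change truth values.

\begin{example}
Let $s$ have one successor with $\aleph_1$ successors, all satisfying $\neg p$, and $\aleph_0$ further successors with $\aleph_1$ successors each, all satisfying $p$. Both $\ext{p}_2(s)$ and $\ext{\neg p}_2(s)$ have weight $\aleph_1$, so $\Box^2p$ fails at $s$. Now replace $\aleph_0$ by $N$ and $\aleph_1$ by $N'$. The proportion of two-step walks ending in $\neg p$ is $1/(N+1)$, which tends to $0$ however large $N'$ is.
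\end{example}

The expansions of Definition~\ref{def.exp} avoid this difficulty, so the suggestion can be justified at the level of satisfiability. Reading ``almost all'' through arbitrarily small probabilities of error is an old idea, found in particular in Adams' work on conditionals~\cite{Adams75}. All arithmetic in the rest of this section is that of real numbers.

\begin{definition}[$(\varepsilon,\delta)$-Model]
For $0<\eta<1$, define truth $\vDash_\eta$ on finite Kripke models as follows: $\Box^k\psi$ holds at $s$ iff at most $\eta|W_k(s)|$ walks in $W_k(s)$ end at a world where $\psi$ fails. The other clauses are unchanged. An $(\varepsilon,\delta)$-model of $\phi$ is a finite pointed model $\M,s$ such that $\M,s\vDash_\varepsilon\phi$ and each subformula of $\phi$ holds at the same worlds under $\vDash_\varepsilon$ as under $\vDash_\delta$.
\end{definition}

Thus, in such a model, a true subformula $\Box^k\psi$ has a proportion of exceptions at most $\varepsilon$, and a false one has a proportion of exceptions greater than $\delta$.

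\begin{theorem}\label{th.fin}
For a formula $\phi$ with $\ell$ subformulae, the following are equivalent:
\begin{enumerate}
\item $\phi$ is satisfiable;
\item there is $\delta\in(0,1)$ such that $\phi$ has an $(\varepsilon,\delta)$-model for every $\varepsilon\in(0,\delta)$;
\item $\phi$ has an $(\varepsilon,\delta)$-model for some $\varepsilon,\delta$ with $0<\ell\varepsilon\leqslant\delta<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a finite $I$ with $\phi\in\TML_I$. The implication $(2)\Rightarrow(3)$ is trivial.

$(1)\Rightarrow(2)$. By Proposition~\ref{pro.sound} and Lemma~\ref{lm.skel}, $\phi$ holds at a point of a finite skeleton $\A$. For $N\geqslant1$, let $\M_N$ be the finite model $\M(\A,c)$ with $c(k)=N^{k^2}$. Lemma~\ref{lm.walk} and induction on $m$ give $|W_m(s)|=O(N^{m^2})$ for copies $s$, with constants independent of $s$ and $N$. Since $j^2+(k-j)^2<k^2$ for $0<j<k$, the number of non-direct walks in $W_k(s)$ is $o(N^{k^2})$ for $k\in I$.

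Divide the worlds into finitely many \emph{kinds}: the copies of one point form a kind, and each relay forms a kind by itself. The number of successors of kind $v$ of a world of kind $u$ is $0$, $1$ or some $N^{j^2}$, and this expression depends only on $u$ and $v$. Hence the number of walks of length $k$ from a world of kind $u$ to worlds of kind $v$ is a polynomial in $N$ with non-negative coefficients, depending only on $u$, $v$ and $k$.

Let $k\in I$, let $u$ be a kind whose worlds have walks of length $k$, and let $Y$ be a set of kinds. The proportion of these walks that end in $Y$ is a bounded rational function of $N$, so it has a limit $\pi(u,k,Y)$. If $u$ consists of the copies of $a$, then Lemma~\ref{lm.walk} and the estimate above give
\begin{equation}\label{eq.lim}
\pi(u,k,Y)=\frac{|\{b\in Q_k(a):\text{the kind of the copies of }b\text{ is in }Y\}|}{|Q_k(a)|}.
\end{equation}
There are finitely many triples $(u,k,Y)$. Choose $\delta\in(0,1)$ smaller than all positive limits. Given $\varepsilon\in(0,\delta)$, choose $N$ so large that every proportion with limit $0$ is at most $\varepsilon$, and every proportion with positive limit exceeds $\delta$.

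We claim that in $\M_N$ each formula of $\TML_I$ has the same truth set under $\vDash_\varepsilon$ and $\vDash_\delta$, that this set is a union of kinds, and that it contains the copies of $a$ iff the formula holds at $a$ in $\A$. We use induction on formulae; only $\Box^k\psi$ needs attention. Let $Y$ be the set of kinds where $\psi$ fails. Under either threshold, $\Box^k\psi$ holds at a world of kind $u$ iff that world has no walk of length $k$ or $\pi(u,k,Y)=0$. For copies of $a$, by Lemma~\ref{lm.walk}(c) and~\eqref{eq.lim}, this says that $\psi$ holds throughout $Q_k(a)$. The claim follows, and with it (2).

$(3)\Rightarrow(1)$. Take an $(\varepsilon,\delta)$-model as in (3). For $k\in I$, call a walk in $W_k(s)$ exceptional if its endpoint refutes some $\psi$ such that $\Box^k\psi$ is a subformula of $\phi$ true at $s$. At most $\ell\varepsilon|W_k(s)|\leqslant\delta|W_k(s)|$ walks are exceptional. Let $Q_k(s)$ be the set of endpoints of the other walks in $W_k(s)$, and keep the valuation.

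As $\delta<1$, we have $Q_k(s)\neq\emptyset$ whenever $W_k(s)\neq\emptyset$. Every $Q_j$-edge comes from a walk of length $j$, so the axioms~\eqref{eq.W} hold and we have a finite skeleton. If a subformula $\Box^k\psi$ is true at $s$, then $\psi$ is true throughout $Q_k(s)$. If it is false, then more than $\delta|W_k(s)|$ walks end at worlds refuting $\psi$, and one of them is not exceptional. By induction, the subformulae of $\phi$ have the same truth values in the skeleton as in the given model. Proposition~\ref{pro.truth} now shows that $\phi$ is satisfiable.
\end{proof}

\section{Conclusions}\label{sec.con}

We have shown that the number of infinite cardinals needed by transfinite modal logic is bounded by the number of different modalities, however deeply they are nested. For countable theories in $\Box^1,\dots,\Box^n$ with $n\geqslant2$, the exact bound on the size of models is $\aleph_{n-1}$. In particular it is $\aleph_1$ for Wang's duplex logic. We have also obtained a strongly complete axiomatization, a polynomial-space procedure for the least size of a model, and a finite numerical interpretation. Two questions remain for future work. One is to find the exact bound for each individual set $I$, since our lower bound uses consecutive modalities starting from $\Box^1$. The other is to axiomatize the logics of models below the optimal size, beginning with $\DTML$ over countable models.

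\end{document}
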